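# Directed Krasnosel'skiĭ-Mann Iteration with Arbitrary Directed Factors

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the directed (heavy-ball) Krasnosel'skiĭ-Mann iteration in an infinite-dimensional real Hilbert space, with arbitrary coefficients $\alpha_k>0$ and directed factors $\beta_k\ge0$. We give necessary and sufficient conditions on these sequences for the iterates to converge weakly to a fixed point, with suitably rescaled steps tending to zero, for every demiclosed quasi-non-expansive operator. The factors need not be monotone or bounded away from one. For a constant coefficient in $(0,1)$, they may reach the known upper bound and exceed it by any square-summable sequence. The exponent two cannot be raised, even for linear isometries.

**Keywords** Non-expansive operator, Krasnosel'skiĭ-Mann iteration, Directed factors, Weak convergence

**2020 MSC classification:** 47H05, 47H09, 47J25.

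## 1 Introduction

The Krasnosel'skiĭ-Mann (KM) iteration [10, 11] seeks a fixed point of a non-expansive operator $T$ by averaging $x_k$ and $Tx_k$. Adding Polyak's momentum term [14] gives the directed KM iteration
$$x_{k+1}=(1-\alpha_k)x_k+\alpha_kTx_k+\beta_k(x_k-x_{k-1}),\qquad x_{-1}=x_0. \tag{1}$$
Following [6], we call $\beta_k$ the directed factor. When $\alpha_k<1$ we also write $\beta_k=(1-\alpha_k)\delta_k$.

The scheme was studied in [5] under conditions involving the iterates. Dong and Sun [7] gave conditions on the parameters alone, and Dong [6, Theorem 4.1] gave different ones with a shorter proof. Cortild and Peypouquet [4], building on [12], covered quasi-non-expansive operators and perturbations. The results of [4, 6, 7] are the strongest for (1) that we know. Each requires $\beta_k$ to be nondecreasing, $\alpha_k$ to stay away from zero, and an inequality to hold with a fixed positive margin.

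This article removes all three requirements.

- Theorem 4.1 characterizes the sequences for which, for all demiclosed quasi-non-expansive operators, (1) converges weakly to a fixed point and its rescaled steps vanish. It contains [6, Theorem 4.1] and the weak convergence theorems for (1) in [4, 7].
- For $0<\beta<1$, arbitrary choices $\alpha_k\in(0,\alpha]$ and $\beta_k\in[0,\beta]$ with $\sum\alpha_k=\infty$ work for all non-expansive operators with a fixed point exactly when $\alpha(1+\beta)\le(1-\beta)^2$. Square-summable violations of these bounds are harmless (Proposition 3.2, Corollaries 4.1 and 4.2).
- Under a boundedness and a positivity condition, Theorem 4.2 extends the condition $\sum\alpha_k(1-\alpha_k)=\infty$ of Groetsch and Reich [9, 15] to (1).

The weights $s_k$ below are those of Attouch and Cabot [1, 2]. The averaged form in Lemma 2.1 is known from the heavy-ball method [8, 16]. Rotations were used in [4] to test sharpness numerically. The main new tool is Lemma 4.2, which shows that the iteration still dissipates the fourth power of the residual when the usual quadratic margin is gone.

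## 2 Preliminaries

This section fixes notation, recalls the earlier assumptions and collects three lemmas.

Throughout, $\mathcal H$ is an infinite-dimensional real Hilbert space, $\alpha_k>0$ and $\beta_k\ge0$. Let $\mathcal Q$ be the class of operators $T:\mathcal H\to\mathcal H$ that have a fixed point and satisfy:

- $\|Tx-p\|\le\|x-p\|$ for all $x\in\mathcal H$ and $p\in\operatorname{Fix}T$;
- if $u_n\rightharpoonup u$ and $u_n-Tu_n\to0$, then $u\in\operatorname{Fix}T$.

By the demiclosedness principle [3], $\mathcal Q$ contains every non-expansive operator with a fixed point.

The assumptions of [4, 6, 7] have a common form. For some $\varepsilon>0$, they imply that $\varepsilon\le\alpha_k\le1$, that $\beta_k\le\beta_{k+1}\le1-\varepsilon$, and that for a bounded sequence $\{c_k\}$,
$$\frac{(u-\beta_kv)^2}{\alpha_k}-u^2-\beta_kv^2\ge c_{k+1}u^2-c_kv^2+\varepsilon v^2\qquad(u,v\in\mathbb R,\ k\ge1). \tag{2}$$
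In [6], (2) is the estimate of $\Delta_k$ in the proof of Theorem 4.1, with $c_k=(1-\sigma)(1/\alpha_{k-1}-1)$. For [4, 7], take $c_k=(1/\alpha_{k-1}-1)(1-\delta_{k-1})$ and use $(u-\delta v)^2\ge(1-\delta)(u^2-\delta v^2)$.

Put
$$s_k=1+\beta_k+\beta_k\beta_{k+1}+\beta_k\beta_{k+1}\beta_{k+2}+\cdots.$$
Suppose for the rest of this section that all $s_k$ are finite. Then $s_k=1+\beta_ks_{k+1}$, and we define
$$\gamma_k=\alpha_ks_{k+1},\qquad\theta_k=1-\frac1{s_k},\qquad\pi_{jk}=\pi_{kj}=\theta_{j+1}\cdots\theta_k\quad(j\le k),\qquad\omega_{jk}=\gamma_j\gamma_k\pi_{jk},$$
with $\pi_{kk}=1$. For fixed $j$, we have $\pi_{jk}=\beta_{j+1}\cdots\beta_ks_{k+1}/s_{j+1}\to0$, because the numerator is a tail of the series $s_{j+1}$.

**Lemma 2.1** *Given vectors $g_k$, let $x_{-1}=x_0$ and $x_{k+1}=x_k+\beta_k(x_k-x_{k-1})-\alpha_kg_k$. Put $z_k=x_{k-1}+s_k(x_k-x_{k-1})$. Then*
$$z_{k+1}=z_k-\gamma_kg_k,\qquad x_k=\theta_kx_{k-1}+(1-\theta_k)z_k, \tag{3}$$
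$$s_{k+1}(x_k-x_{k+1})=x_k-z_{k+1}=\sum_{j\le k}\pi_{jk}\gamma_jg_j, \tag{4}$$
$$x_k=z_k+\pi_{Nk}(x_N-z_N)+\sum_{N\le j<k}\pi_{jk}\gamma_jg_j\qquad(k\ge N). \tag{5}$$
*Moreover, $x_k$ is a convex combination of $z_0,\dots,z_k$, and $z_k\rightharpoonup z$ implies $x_k\rightharpoonup z$.*

*Proof* Formula (3) follows from $\beta_ks_{k+1}=s_k-1$. It gives $x_{k+1}-z_{k+1}=\theta_{k+1}(x_k-z_k+\gamma_kg_k)$, and induction yields (4) and (5). Iterating (3) writes $x_k$ as a convex combination in which $z_j$ has weight at most $\pi_{jk}$. This weight tends to zero for fixed $j$. □

We call $\{x_k\}$ the *path driven by* $\{g_k\}$. The iterates of (1) form the path driven by $g_k=x_k-Tx_k$.

For a finitely supported real sequence $a$, set
$$\|a\|_p=\Big(\sum_k\gamma_k|a_k|^p\Big)^{1/p},\qquad(Ka)_k=\sum_j\pi_{jk}\gamma_ja_j,$$
$$B(a)=\sum_{j,k}\omega_{jk}a_ja_k,\qquad Q(a)=\|a\|_2^2-B(a).$$
Note that $Q(|a|)\le Q(a)$.

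**Lemma 2.2** *If $v_0=0$ and $v_{k+1}=\beta_kv_k+\alpha_ka_k$, then $B(a)=\sum_k(2s_k-1)v_k^2$. In particular, $B\ge0$.*

*Proof* By (4), $u_k:=s_{k+1}v_{k+1}=\sum_{j\le k}\pi_{jk}\gamma_ja_j$. Hence
$$u_k^2-\theta_k^2u_{k-1}^2=\omega_{kk}a_k^2+2\sum_{j<k}\omega_{jk}a_ja_k.$$
Sum over $k$, using $u_k\to0$ and $(1-\theta_k^2)s_k^2=2s_k-1$. □

For $\vartheta\in(0,1)$, let $m_k(\vartheta)$ be the finite sum of the $\gamma_j$ over all $j$ with $\pi_{jk}>\vartheta$. Say that $(H_{N,L})$ holds if $Q(a)\ge-L\|a\|_4^2$ for all finitely supported $a$ vanishing below the index $N$.

**Lemma 2.3** *Suppose that $\sup_km_k(\vartheta)<\infty$ for some $\vartheta\in(0,1)$.*

*(i) There is $\Lambda\ge1$ with $\sum_j\gamma_j\pi_{jk}\le\Lambda$ for all $k$. Moreover, $\|Ka\|_p\le\Lambda\|a\|_p$ for $p=2,4$, and $|(Ka)_k|\le\Lambda\|a\|_4$.*

*(ii) If $(H_{N,L})$ holds for some $N$ and $L$, then $(H_{0,L'})$ holds for some $L'$.*

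*(iii) If $(H_{0,L})$ holds, then for each $\epsilon>0$, $(H_{N,\epsilon})$ holds for all large $N$.*

*Proof* (i) Fix $k$ and $l\ge0$. Any two indices $i,j\ge k$ with $\pi_{ik},\pi_{jk}\in(\vartheta^{l+1},\vartheta^l]$ satisfy $\pi_{ij}>\vartheta$. The same holds for $i,j\le k$. Hence $\sum_j\gamma_j\pi_{jk}\le2\sup_im_i(\vartheta)/(1-\vartheta)$. The other bounds follow from Hölder's inequality.

(ii) For $a\ge0$, deleting the entries below $N$ lowers $B(a)$ by at most
$$2\sum_{k<N}\gamma_ka_k(Ka)_k\le2\Lambda\Big(\sum_{k<N}\gamma_k\Big)^{1/2}\|a\|_4^2.$$

(iii) Otherwise there are infinitely many disjointly supported $a\ge0$ with $\|a\|_4=1$ and $Q(a)<-\epsilon$. The sum of $m$ of them has $Q<-m\epsilon$ and $\|\cdot\|_4^2=\sqrt m$. This contradicts $(H_{0,L})$ for large $m$. □

## 3 Directed KM Iteration

We now state the assumptions, compare them with the earlier ones, and verify them for explicit parameters.

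- **(A1)** $s_k<\infty$ for all $k$.
- **(A2)** $\sum_k\gamma_k=\infty$.
- **(A3)** $\limsup_km_k(\vartheta)<1$ for some $\vartheta\in(0,1)$.
- **(A4)** For some $L$, $B(a)\le\|a\|_2^2+L\|a\|_4^2$ for all finitely supported $a$.

If $\limsup\beta_k<1$, then $\{s_k\}$ is bounded, and $m_k(\vartheta)=\gamma_k$ for $\vartheta$ near $1$. In that case (A1) holds, (A2) means $\sum\alpha_k=\infty$, and (A3) means $\limsup\gamma_k<1$.

**Algorithm 3.1** (directed KM iteration)

1. Choose $x_{-1}=x_0\in\mathcal H$ and sequences satisfying (A1)–(A4).
2. For $k=0,1,\dots$, compute $x_{k+1}$ from (1).

**Proposition 3.1** *The assumptions of [4, 6, 7], in the form stated with (2), imply (A1)–(A4).*

*Proof* We have $s_k\le1/\varepsilon$ and $s_{k+1}-s_k\to0$, and (A1), (A2) are clear. Let $a$ vanish below $N$, and let $v$ be as in Lemma 2.2. Apply (2) with $(u,v)=(v_{k+1},v_k)$, multiply by $s_{k+1}$ and sum. For large $N$, this gives
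$$Q(a)\ge\sum_{k>N}\big(\varepsilon s_{k+1}-c_k(s_{k+1}-s_k)\big)v_k^2\ge\frac\varepsilon2\sum_kv_k^2\ge\frac{\varepsilon^3}8\|a\|_2^2.$$
So $B(a)\le c\|a\|_2^2$ with $c<1$. Taking for $a$ the indicator of $\{j:\pi_{jk}>\vartheta\}$ gives $\vartheta^2m_k(\vartheta)\le c$ for large $k$. Thus (A3) holds when $\vartheta^2>c$, and Lemma 2.3(ii) gives (A4). □

**Proposition 3.2** *Let $0<\beta<1$, $\alpha>0$ and $\alpha(1+\beta)\le(1-\beta)^2$. Let $\eta_k\ge0$ with $\sum\eta_k^2<\infty$. Then (A1)–(A4) hold whenever*
$$0<\alpha_k\le\alpha+\eta_k,\qquad0\le\beta_k\le\beta+\eta_k,\qquad\sum\alpha_k=\infty.$$

*Proof* Here $\hat s=\sup s_k$ is finite, and (A2) holds. With $\bar s=1/(1-\beta)$, we have $s_k-\bar s\le\beta(s_{k+1}-\bar s)+\hat s\eta_k$. Hence $s_k\le\bar s+\eta_k'$, where $\eta'_k=\hat s\sum_{j\ge0}\beta^j\eta_{k+j}$ is square-summable. Therefore $\limsup\gamma_k\le(1-\beta)/(1+\beta)<1$, which is (A3).

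Let $a$ be supported on a tail where $\beta+\eta_k\le(1+\beta)/2$, and put $\lambda_k=\alpha_k/(1-\beta_k)$. For $p=2,4$, convexity gives
$$v_{k+1}^p\le\beta_kv_k^p+(1-\beta_k)(\lambda_ka_k)^p.$$
Multiplying by $s_{k+1}$ and summing yields $\sum v_k^p\le\sum\gamma_k\lambda_k^{p-1}a_k^p$. On this tail, $(2\bar s-1)\lambda_k\le1+C\eta_k$ for a constant $C$. By Lemma 2.2 and the Cauchy–Schwarz inequality,
$$B(a)\le\sum\gamma_k(1+C\eta_k)a_k^2+2\sum\eta_k'v_k^2\le\|a\|_2^2+L\|a\|_4^2.$$
Lemma 2.3(ii) gives (A4). □

For $\alpha\in(0,1)$, $\delta\in[0,1]$ and $\beta=(1-\alpha)\delta$, the condition $\alpha(1+\beta)\le(1-\beta)^2$ reads
$$\delta\le\delta^*(\alpha):=\frac2{2+\alpha+\sqrt{\alpha^2+8\alpha}}.$$
For constant parameters, [4, 7] require $\delta<\delta^*(\alpha)$.

Table 1: The exact bound and the values listed in [6, Table 1]

| $\alpha$ | 0.2 | 0.4 | 0.5 | 0.6 | 0.8 | 0.9 |
|---|---|---|---|---|---|---|
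| $\delta^*(\alpha)$ | 0.5746 | 0.4725 | 0.4384 | 0.4105 | 0.3668 | 0.3490 |
| listed in [6] | 0.6389 | 0.5206 | 0.4769 | 0.4397 | 0.3795 | 0.3549 |

**Remark 3.1** The values in the last row cannot be used: by Corollary 4.1, each gives divergence for a plane rotation. The error is in that table and not in [6, Theorem 4.1]. For example, formula (10) of [6] gives $0.4270$ at $\alpha=0.5$, $\sigma=0.54$.

**Remark 3.2** The factors may tend to one. Take $\beta_k=k/(k+2)$ and $\alpha_k=1/(2(k+1)(k+2))$. Then $s_k=k+1$, $\gamma_k=1/(2k+2)$ and $\pi_{jk}=(j+1)/(k+1)$ for $j\le k$. So $m_k(\vartheta)\to\log(1/\vartheta)$ and $\sum_j\gamma_j\pi_{jk}\le1$. The latter gives $Q\ge0$, and (A1)–(A4) hold.

## 4 Weak convergence

We first prove two lemmas, then the main theorem, and then treat non-expansive operators.

### 4.1 Two estimates

Assume (A1). Consider a path driven by $\{g_k\}$, a point $p\in\mathcal H$ and an interval $I=\{N,\dots,n\}$. In this subsection all indices range over $I$. Write $g_k=a_k\nu_k$ with $a_k\ge0$ and $\|\nu_k\|=1$, and extend $a$ by zero outside $I$. Put
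$$w=x_N-z_N,\qquad y_k=x_k-p-\pi_{Nk}w,\qquad\tilde\psi_k=2\langle y_k,g_k\rangle-a_k^2,$$
$$A=\sum_{j<k}\omega_{jk}a_ja_k\|\nu_j-\nu_k\|^2.$$
Let $f$ be the restriction of $Ka$ to $I$, and set
$$d=a-f,\qquad D=\sum_k\gamma_k|\tilde\psi_k|+A+\|d\|_2^2.$$

**Lemma 4.1** *We have $Q(a)\ge\|d\|_2^2+Q(f)$ and*
$$\|z_{n+1}-p\|^2+\sum_k\gamma_k\tilde\psi_k+A+Q(a)=\|z_N-p\|^2. \tag{6}$$

*Proof* The compression $K_I$ of $K$ to $I$ is self-adjoint for the inner product of $\|\cdot\|_2$, and it is positive semidefinite by Lemma 2.2. So
$$Q(a)-Q(f)=\langle a,(1-K_I)(1-K_I^2)a\rangle=\langle d,(1+K_I)d\rangle\ge\|d\|_2^2.$$
By (3) and (5),
$$y_k=z_N-p-\sum_{j<k}(1-\pi_{jk})\gamma_jg_j. \tag{7}$$
With $G=\sum\gamma_kg_k=z_N-z_{n+1}$, it follows that
$$\sum_k\gamma_k\tilde\psi_k=2\langle z_N-p,G\rangle-\|G\|^2+\sum_{j,k}\omega_{jk}\langle g_j,g_k\rangle-\|a\|_2^2.$$
The double sum equals $B(a)-A$, which proves (6). □

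**Lemma 4.2** *Let $\Lambda$ be as in Lemma 2.3(i). Suppose that $\|y_k\|\le\rho$ and $a_k\le\rho$ on $I$, and put $M_{jk}=\max(a_j,a_k)$. Then*
$$\sum_{j<k}\omega_{jk}a_ja_k(1-\pi_{jk})^2M_{jk}^2\le16\Lambda\rho^2D. \tag{8}$$
*If also $m_k(\vartheta)\le\kappa<1$ on $I$, then*
$$\|a\|_4^4\le C_1\rho^2D,\qquad C_1=\frac{64\Lambda}{(1-\kappa)(1-\vartheta)^2}+\frac1{(1-\kappa)^2}. \tag{9}$$

*Proof* Fix $j<k$ with $a_ja_k>0$. By (7),
$$y_j-y_k=\sum_ic_i^{jk}\gamma_ig_i,\qquad c_i^{jk}=\begin{cases}\pi_{ij}(1-\pi_{jk}),&i\le j,\\1-\pi_{ik},&j<i<k,\\0,&i\ge k.\end{cases} \tag{10}$$
In these three cases, $2c_i^{jk}-\pi_{ij}+\pi_{ik}$ equals $\pi_{ij}(1-\pi_{jk})$, $2-\pi_{ij}-\pi_{ik}$ and $\pi_{ik}(1-\pi_{jk})$, respectively. Each is at least $(1-\pi_{jk})\max(\pi_{ij},\pi_{ik})$. Thus $\ell=\sum_ic_i^{jk}\gamma_ia_i$ satisfies
$$(1-\pi_{jk})\max(f_j,f_k)\le2\ell-f_j+f_k.$$
On the other hand,
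$$2\ell=2\langle y_j-y_k,\nu_j\rangle+\sum_ic_i^{jk}\gamma_ia_i\|\nu_i-\nu_j\|^2.$$
Since $2\langle y_j,\nu_j\rangle=a_j+\tilde\psi_j/a_j$, and likewise for $k$,
$$2\langle y_j-y_k,\nu_j\rangle\le a_j-a_k+\frac{|\tilde\psi_j|}{a_j}+\frac{|\tilde\psi_k|}{a_k}+2\rho\|\nu_j-\nu_k\|.$$
Combining these relations with $M_{jk}\le\max(f_j,f_k)+|d_j|+|d_k|$ gives $(1-\pi_{jk})M_{jk}\le X_{jk}+Y_{jk}$, where
$$X_{jk}=2|d_j|+2|d_k|+2\rho\|\nu_j-\nu_k\|,$$
$$Y_{jk}=\frac{|\tilde\psi_j|}{a_j}+\frac{|\tilde\psi_k|}{a_k}+\sum_ic_i^{jk}\gamma_ia_i\|\nu_i-\nu_j\|^2.$$
If $X,Y\ge0$ and $0\le t\le\min(\rho,X+Y)$, then $t^2\le X^2+2\rho Y$. So it suffices to bound two sums over the pairs $j<k$ with $a_ja_k>0$. First,
$$\sum\omega_{jk}a_ja_kX_{jk}^2\le12\rho^2\big(\Lambda\|d\|_2^2+A\big).$$
Next, (10) gives $\pi_{jk}c_i^{jk}\le\pi_{ij}\pi_{\max(i,j),k}$, so $\sum_{k>j}\gamma_k\pi_{jk}c_i^{jk}\le\Lambda\pi_{ij}$. Hence
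$$\sum\omega_{jk}a_ja_kY_{jk}\le\rho\Lambda\Big(\sum_k\gamma_k|\tilde\psi_k|+2A\Big).$$
This proves (8).

For (9), write
$$\|a\|_4^4=\sum_{j,k}\omega_{jk}a_j^3a_k+\sum_j\gamma_ja_j^3d_j.$$
Since $a_j^3a_k\le\frac34a_j^4+\frac14a_k^4$, the pairs with $\pi_{jk}>\vartheta$ contribute at most $\kappa\|a\|_4^4$. By (8), the other pairs contribute at most $32\Lambda\rho^2D/(1-\vartheta)^2$. The last sum is at most
$$\rho\|a\|_4^2\|d\|_2\le\frac{1-\kappa}2\|a\|_4^4+\frac{\rho^2D}{2(1-\kappa)}.$$
Rearranging gives (9). □

### 4.2 The main theorem

The next lemma turns paths into counterexamples. Write $\mathcal H=\mathcal H_0\oplus\mathbb R$.

**Lemma 4.3** *Assume (A1) and (A2). Let $\{x_k\}\subset\mathcal H_0$ be a path driven by vectors $g_k$ with $\|x_k-g_k\|\le\|x_k\|$. Suppose that $x_k\rightharpoonup0$ or $\|x_k\|\to\infty$. Then $\{x_k\}$ is the $\mathcal H_0$-component of a sequence generated by (1) for some continuous $T\in\mathcal Q$.*

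*Proof* Let $\zeta_0=\tau_0=1$, $\zeta_{k+1}=\zeta_k/(1+\gamma_k)$ and $\tau_k=\theta_k\tau_{k-1}+(1-\theta_k)\zeta_k$. By (3), $\{\tau_k\}$ is the scalar path driven by $\{\zeta_{k+1}\}$. Induction gives $\zeta_k\le\tau_k<\tau_{k-1}$ for $k\ge1$. By (A2), $\zeta_k\to0$, so $\tau_k\to0$.

Put $\bar x_k=(x_k,\tau_k)$ and $\hat x_k=(x_k-g_k,\tau_k-\zeta_{k+1})$. Then $q_k=\|\hat x_k\|/\|\bar x_k\|<1$. Choose $r_k\in(0,\tau_k]$ so that the closed balls with centers $\bar x_k$ and radii $r_k$ are disjoint, and define
$$Tx=\sum_k\max\{0,\,1-\|x-\bar x_k\|/r_k\}\,\hat x_k.$$
Then $T\bar x_k=\hat x_k$, so (1) generates $\{\bar x_k\}$. On the $k$-th ball,
$$\|Tx\|\le q_k(\|\bar x_k\|-\|x-\bar x_k\|)\le q_k\|x\|,$$
and $T=0$ outside the balls. Thus $\operatorname{Fix}T=\{0\}$ and $\|Tx\|\le\|x\|$. The balls can accumulate only at $0$, so $T$ is continuous.

Let $u_n\rightharpoonup u$ and $u_n-Tu_n\to0$. If a subsequence lies in a single ball or outside all balls, it tends to $0$. Otherwise a subsequence lies in balls of indices $k_n\to\infty$, and $u_n-\bar x_{k_n}\to0$ along it. Boundedness then excludes $\|x_k\|\to\infty$, so $\bar x_{k_n}\rightharpoonup0$. In all cases $u=0$. □

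**Theorem 4.1** *Let $\alpha_k>0$ and $\beta_k\ge0$ be arbitrary.*

*(i) Assume (A1)–(A4). For every $T\in\mathcal Q$ and $x_0\in\mathcal H$, the sequence (1) converges weakly to a fixed point of $T$, and*
$$s_k\|x_k-x_{k-1}\|\to0,\qquad\sum_k\gamma_k\|x_k-Tx_k\|^4<\infty.$$

*(ii) If (A1) fails, or (A1) holds and (A2) fails, then for some non-expansive $T\in\mathcal Q$ and some $x_0$, the sequence does not converge weakly to a fixed point.*

*(iii) If (A1) and (A2) hold and (A3) fails, then $s_k\|x_k-x_{k-1}\|\not\to0$ for some continuous $T\in\mathcal Q$ and some $x_0$.*

*(iv) If (A1)–(A3) hold and (A4) fails, then $\|x_k\|\to\infty$ for some continuous $T\in\mathcal Q$ and some $x_0$.*

*Hence (A1)–(A4) hold if and only if, for all $T\in\mathcal Q$ and all $x_0$, the iterates converge weakly to a fixed point and $s_k\|x_k-x_{k-1}\|\to0$.*

*Proof of (i)* Let $g_k=x_k-Tx_k$ and $p\in\operatorname{Fix}T$. Put
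$$\psi_k(p)=2\langle x_k-p,g_k\rangle-\|g_k\|^2=\|x_k-p\|^2-\|Tx_k-p\|^2\ge0.$$

*Step 1: boundedness and summability.* Take $\vartheta$ from (A3), and $\kappa$ with $\limsup m_k(\vartheta)<\kappa<1$. Choose $\epsilon>0$ with $9\epsilon^2\Lambda^4C_1\le1$. By Lemma 2.3(iii), there is $N$ such that $(H_{N,\epsilon})$ holds and $m_k(\vartheta)\le\kappa$ for $k\ge N$.

For $n\ge N$, use the notation of Section 4.1 and put $R_n=\max_{k\le n}\|z_k-p\|$. By Lemma 2.1, $\|x_k-p\|\le R_n$ for $k\le n$. So Lemma 4.2 applies with $\rho=3R_n$. Also,
$$\sum_{k\in I}\gamma_k|\tilde\psi_k-\psi_k(p)|\le2\Lambda\|w\|\rho. \tag{11}$$
Since $\psi_k(p)\ge0$, Lemma 4.1 gives
$$\|z_{n+1}-p\|^2+D+Q(f)\le\|z_N-p\|^2+12\Lambda\|w\|R_n. \tag{12}$$
By $(H_{N,\epsilon})$ and (9),
$$-Q(f)\le\epsilon\Lambda^2\|a\|_4^2\le\epsilon\Lambda^2\rho\sqrt{C_1D}\le\tfrac12D+\tfrac12R_n^2.$$
Therefore
$$\|z_{n+1}-p\|^2+\tfrac12D\le\|z_N-p\|^2+12\Lambda\|w\|R_n+\tfrac12R_n^2.$$
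Whenever $R_{n+1}>R_n$, this yields $\frac12R_{n+1}^2\le\|z_N-p\|^2+12\Lambda\|w\|R_{n+1}$. So $R_n$ is bounded, and then $D$ is bounded uniformly in $n$. By (9) and (11),
$$\sum_k\gamma_k\|g_k\|^4<\infty,\qquad\sum_k\gamma_k\psi_k(p)<\infty. \tag{13}$$

*Step 2: the steps vanish.* By (4), Hölder's inequality and dominated convergence,
$$s_{k+1}^4\|x_{k+1}-x_k\|^4\le\Lambda^3\sum_{j\le k}\pi_{jk}\gamma_j\|g_j\|^4\to0.$$
It follows that $x_k-z_k\to0$.

*Step 3: weak cluster points are fixed.* Let $t_k=\sum_{j\ge k}\gamma_j\|g_j\|^4$, so $t_k\to0$. By (A2), there is a least $k'\ge k$ with $\sum_{j=k}^{k'}\gamma_j\ge1$. Some $j(k)\in[k,k']$ then satisfies $\|g_{j(k)}\|^4\le t_k$. Since $\sum_{k\le j<k'}\gamma_j<1$, Hölder's inequality gives $\|z_{j(k)}-z_k\|\le t_k^{1/4}$. Thus $x_{j(k)}-z_k\to0$ and $g_{j(k)}\to0$. By demiclosedness, every weak cluster point of $\{z_k\}$ is a fixed point.

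*Step 4: uniqueness, as in [13].* If $p$ and $p'$ are weak cluster points of $\{z_k\}$, then
$$2\langle z_{k+1}-z_k,p-p'\rangle=\gamma_k\big(\psi_k(p)-\psi_k(p')\big).$$
The right side is summable by (13). So $\langle z_k,p-p'\rangle$ converges, which forces $p=p'$. Hence $\{z_k\}$ and $\{x_k\}$ converge weakly to the same fixed point. □

*Proof of (ii)* We work on a line, starting from $x_0=1$. The operator extends to $\mathcal H$ by composition with the orthogonal projection.

If $s_m=\infty$, then $s_{m+1}=\infty$. Take $Tx=x-\epsilon\max(x,0)$, with $\epsilon\in(0,1)$ so small that $x_m>0$. The differences $v_k=x_k-x_{k-1}$ satisfy $v_{k+1}\le\beta_kv_k\le0$ and $v_{m+1}<0$. So $x_k\to-\infty$.

If $\sum\gamma_k<\infty$, take $Tx=(1-\epsilon)x$, with $\epsilon\in(0,1)$ and $\epsilon\sum\gamma_k\le\frac12$. By (7) with $N=0$, induction gives $x_k\in[\frac12,1]$ for all $k$, whereas $\operatorname{Fix}T=\{0\}$. □

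In (iii) and (iv) we build a path in blocks and apply Lemma 4.3. Between blocks we set $g_k=0$. Then $z_k$ is constant and $\|x_k-z_k\|$ decreases to zero, so a block can start with $x_N-z_N$ as small as we wish.

*Proof of (iii)* Let $\{\mathbf e_m\}$ be orthonormal in $\mathcal H_0$. Put $\epsilon_m=2^{-m}/100$, $r_0=1$ and $r_{m+1}=(1-12\epsilon_m)r_m$, so that $\inf r_m>0$. Start at $x_0=\mathbf e_0$. Block $m$ will move $z_k$ from $z=r_m\mathbf e_m$ to $z'=r_{m+1}\mathbf e_{m+1}$. Write $\epsilon=\epsilon_m$ and $r=r_m$.

Wait until $\|x_k-z\|\le\epsilon r$. Since (A3) fails, there is a later interval $J=\{j:\pi_{jk}>1-\epsilon\}$ with $\mu:=\sum_{j\in J}\gamma_j\ge1-\epsilon$. Set $g_j=(z-z')/\mu$ for $j\in J$. As $\pi_{ij}\ge1-2\epsilon$ on $J$, (7) gives $\|x_j-z\|\le5\epsilon r$ there.

For $g^*=(z-z')/(1-\epsilon)$, we have
$$\|z-g^*\|=\frac{\|z'-\epsilon z\|}{1-\epsilon}\le(1-10\epsilon)r.$$
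Hence $\|x_j-g^*\|\le(1-5\epsilon)r\le\|x_j\|$. Since $g_j$ lies between $0$ and $g^*$, also $\|x_j-g_j\|\le\|x_j\|$.

At the last index $j$ of $J$, we have $z_{j+1}=z'$. By (4), $s_{j+1}\|x_{j+1}-x_j\|=\|x_j-z'\|\ge r/2$. Finally, $z_k$ runs along the segments $[r_m\mathbf e_m,r_{m+1}\mathbf e_{m+1}]$. So $z_k\rightharpoonup0$ and $x_k\rightharpoonup0$, and Lemma 4.3 applies. □

*Proof of (iv)* We work in a plane $\mathbb C\subset\mathcal H_0$, starting from $x_0=1$. Below, $C$ denotes constants depending only on $\Lambda$, and $t>0$ is small in terms of $\Lambda$. By scaling, consider a block starting at an index $N$ with $|z_N|=1$ and $|w|\le t^2$.

By Lemma 2.3(ii), $(H_{N,1})$ fails. So for some $I=\{N,\dots,n\}$, the minimum of $Q$ over sequences supported in $I$ with $\|a\|_4=t$ is below $-t^2$. Take a minimizer $a\ge0$, and let $f=K_Ia$. The Lagrange condition is $a-f=\lambda a^3$, where $\lambda t^4=Q(a)<0$. Therefore
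$$0\le a_k\le f_k\le\Lambda t,\qquad\|f\|_4\le\Lambda t.$$
For $l\in I$, let $a^l$ be $a$ truncated after $l$. From $a\le f$ we get
$$Q(a^l)\le\sum_{j\le l<k}\omega_{jk}a_ja_k\le f_l^2\le\Lambda^2t^2. \tag{14}$$

As long as $|x_k|\ge\frac12$, define
$$g_k=a_k\nu_k,\qquad\nu_k=\frac{x_k}{|x_k|}\Big(b_k+\mathrm i\sqrt{1-b_k^2}\Big),\qquad b_k=\frac{a_k}{2|x_k|}.$$
Then $|x_k-g_k|=|x_k|$ and $\big|\nu_k-\mathrm ix_k/|x_k|\big|\le2a_k$.

We have $|x_N|\ge\frac12$. Suppose that $|x_k|\ge\frac12$ for $N\le k\le l$, where $l\le n$. For $N\le j<k\le l$, (10) gives
$$|\nu_j-\nu_k|\le2a_j+2a_k+4|x_j-x_k|\le6f_j+2f_k+4\pi_{Nj}t^2+4\sum_{j<i<k}\gamma_ia_i.$$
The resulting terms of $A$ are controlled by
$$\sum_{j<k}\omega_{jk}a_ja_k(f_j^2+f_k^2)\le\|f\|_4^4,\qquad\sum_{j<k}\omega_{jk}a_ja_k\pi_{Nj}^2\le\Lambda^3t^2,$$
and, since $\pi_{jk}=\pi_{ji}\pi_{ih}\pi_{hk}$ for $j<i\le h<k$, by
$$\sum_{j<k}\omega_{jk}a_ja_k\Big(\sum_{j<i<k}\gamma_ia_i\Big)^2\le2\sum_{i\le h}\omega_{ih}a_if_ia_hf_h\le2\Lambda\|f\|_4^4.$$
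So $A\le Ct^4$ on $\{N,\dots,l\}$. With $p=0$, we also have $\sum\gamma_k|\tilde\psi_k|\le2|w|f_N\le Ct^3$. By (6),
$$|z_{l+1}|^2\ge1-Q(a^l)-Ct^3. \tag{15}$$
By (5), $|x_{l+1}-z_{l+1}|\le t^2+\Lambda t$. For small $t$, (14) and (15) now give $|x_{l+1}|\ge\frac12$, which closes the induction.

For $l=n$, (15) yields $|z_{n+1}|^2\ge1+t^2/2$. The bound $|x_k|\ge\frac12$ persists until the next block. Thus each block multiplies $|z|^2$ by at least $1+t^2/2$, and $|x_k|$ never falls below half the value of $|z|$ at the start of the latest block. Hence $|x_k|\to\infty$, and Lemma 4.3 applies. □

### 4.3 Non-expansive operators

The next theorem allows $\limsup\gamma_k=1$, which (A3) excludes. For $\beta_k\equiv0$, it is the Hilbert space theorem of [9, 15].

**Theorem 4.2** *Suppose that $\sup s_k<\infty$ and that $(H_{N,0})$ holds for some $N$. Then (1) converges weakly to a fixed point, for every non-expansive $T$ with a fixed point and every $x_0$, if and only if $\sum\gamma_k(1-\gamma_k)=\infty$.*

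*Proof* Put $\vartheta=\sup\theta_k<1$. Testing $(H_{N,0})$ on single indices gives $\gamma_k\le1$ for $k\ge N$, so Lemma 2.3(i) applies.

Assume that the series diverges. Since $Q(f)\ge0$, (12) shows as before that $\rho$ and $D$ are bounded in $n$ and that $\sum\gamma_k\psi_k(p)<\infty$. Put $w_k=x_k-z_k$. For $\epsilon>0$, let
$$S=\{k\ge N:\|g_k\|\ge\epsilon\ \text{ or }\ \|w_k\|\ge3\epsilon\}.$$
We claim that $\sum_{k\in S}\gamma_k\|w_k\|<\infty$. By (5),
$$\|w_k\|\le\pi_{Nk}\|w\|+\sum_{N\le j<k}\pi_{jk}\gamma_ja_j.$$
By (8), the sum of $\omega_{jk}a_j$ over the pairs $j<k$ in $I$ with $a_k\ge\epsilon$ is at most $16\Lambda\rho^2D/((1-\vartheta)^2\epsilon^3)$. Every other large $k\in S\cap I$ has $f_k\ge2\epsilon$, hence $|d_k|\ge\epsilon$. The $\gamma_k$ for these indices sum to at most $D/\epsilon^2$. Since $w_k$ is bounded, the claim follows.

Let $r_k=\|z_k-Tz_k\|$. For $k\ge N$, the point $z_{k+1}$ lies within $2\gamma_k\|w_k\|$ of $(1-\gamma_k)z_k+\gamma_kTz_k$. A KM step does not increase the residual, and $I-T$ is $2$-Lipschitz. So, for a constant $C$,
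$$r_{k+1}\le r_k+4\gamma_k\|w_k\|,$$
$$\|z_{k+1}-p\|^2\le\|z_k-p\|^2-\gamma_k(1-\gamma_k)r_k^2+C\gamma_k\|w_k\|.$$
If $S$ contains all large $k$, these inequalities give $r_k\to0$. Otherwise, $r_{k+1}\le\|g_k\|+6\|w_k\|\le19\epsilon$ for infinitely many $k\notin S$, and the claim gives $\limsup r_k\le19\epsilon$. As $\epsilon$ is arbitrary, $r_k\to0$. Demiclosedness, Step 4 above and Lemma 2.1 give weak convergence.

Now assume that the series converges. Testing $(H_{N,0})$ on indicators of intervals, and using Lemma 2.3(i) for the indices below $N$, shows that
$$E=\sum_k\gamma_k|1-\gamma_k|+2\sum_{j<k}\omega_{jk}<\infty.$$
Let $T$ be a plane rotation with $|x-Tx|=t|x|$, where $t>0$ and $t^2E\le\frac14$, and let $|x_0|=1$. By (6) on $\{0,\dots,n\}$,
$$\big||z_{n+1}|^2-1\big|\le\tfrac14\max_{k\le n}|z_k|^2.$$
So $|z_k|^2\in[\frac12,\frac32]$ for all $k$. Since $s_k$ is bounded, $x_k\not\to0$, and $0$ is the only fixed point in this plane. □

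For the corollaries, let $T$ be multiplication by $e^{\mathrm i\phi}$ on $\mathbb C$. For constant parameters $(\alpha,b)$ with $0<b<1$, the characteristic equation of (1) is
$$\zeta+b/\zeta=1+b-\alpha(1-e^{\mathrm i\phi}).$$
For small $\phi$, it has an analytic root $\zeta(\phi,b)$ with $\zeta(0,b)=1$, and $|\zeta|$ is even in $\phi$. Expanding $\log\zeta$ gives, locally uniformly in $b$,
$$\log|\zeta(\phi,b)|=\frac{\alpha\big(\alpha(1+b)-(1-b)^2\big)}{2(1-b)^3}\,\phi^2+O(\phi^4). \tag{16}$$

**Corollary 4.1** *Let $\alpha>0$ and $0<\beta<1$. If $\alpha(1+\beta)\le(1-\beta)^2$, then (1) converges weakly to a fixed point for every $T\in\mathcal Q$ and all $\alpha_k\in(0,\alpha]$, $\beta_k\in[0,\beta]$ with $\sum\alpha_k=\infty$. Otherwise, the constant parameters $(\alpha,\beta)$ give unbounded iterates for a plane rotation.*

*Proof* The first claim follows from Proposition 3.2 and Theorem 4.1(i). For the second, (16) gives $|\zeta|>1$ for small $\phi\ne0$. The other root is $\beta/\zeta\ne1$, so the solution with $x_{-1}=x_0=1$ has a nonzero component along $\zeta^k$. □

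**Corollary 4.2** *Let $\alpha_k\equiv\alpha\in(0,1)$ and $\delta^*=\delta^*(\alpha)$.*

*(i) If $\delta_k\ge0$ and $\sum\max(\delta_k-\delta^*,0)^2<\infty$, then (1) converges weakly to a fixed point for every $T\in\mathcal Q$.*

*Suppose now that $\delta_k=\delta^*+\eta_k\le1$, where $\eta_k$ decreases to $0$.*

*(ii) If $\sum\eta_k^2=\infty$, then $\|x_k\|\to\infty$ for some continuous $T\in\mathcal Q$ and some $x_0$.*

*(iii) If $\sup_nn^{-1/2}\sum_{k<n}\eta_k=\infty$, then $\{x_k\}$ is unbounded for some linear isometry $T$ and some $x_0$.*

*Proof* Part (i) follows from Proposition 3.2 and Theorem 4.1(i). Put $\beta=(1-\alpha)\delta^*$. Below, $c$ and $C$ are positive constants independent of $n$ and $\phi$.

(ii) Here $\gamma_k\to\gamma:=(1-\beta)/(1+\beta)<1$, so (A1)–(A3) hold. From $\beta_k\ge\beta$, we get $\theta_k\ge\beta$ and $\gamma_k\ge\gamma+c\eta_{k+1}$. Hence
$$\Lambda_k:=\sum_j\gamma_j\pi_{jk}\ge1-\beta^{k+1}+c\eta_{k+1}.$$
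Take $a_k=\sqrt{\eta_{k+1}}$ for $k<n$ and $a_k=0$ otherwise, and use the identity
$$-Q(a)=\sum_k\gamma_k(\Lambda_k-1)a_k^2-\sum_{j<k}\omega_{jk}(a_j-a_k)^2.$$
Since $a$ is nonincreasing, $\sum_j(a_j-a_{j+l})^2\le la_0^2$. Since also $\sup\theta_k<1$, the double sum is at most $C$. With $V_n=\sum_{k=1}^n\eta_k^2\to\infty$, we obtain $-Q(a)\ge cV_n-C$ and $\|a\|_4^2\le C\sqrt{V_n}$. So (A4) fails, and Theorem 4.1(iv) applies.

(iii) Consider the rotation by $\phi$, with $x_0=1$. Put $\zeta_k=\zeta(\phi,\beta_k)$ and $\xi_k=x_{k+1}/x_k$, so that $\xi_{-1}=1$. Then
$$\xi_k-1=\beta_k\frac{\xi_{k-1}-1}{\xi_{k-1}}-\alpha(1-e^{\mathrm i\phi}),\qquad\xi_k-\zeta_k=\beta_k\frac{\xi_{k-1}-\zeta_k}{\xi_{k-1}\zeta_k}.$$
Fix $\epsilon\in(0,1)$ with $q=(1-\alpha)/(1-\epsilon)^2<1$. For small $\phi$, we have $|\zeta_k-1|\le\epsilon$, and the first relation gives $|\xi_k-1|\le\epsilon$ by induction. The second gives
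$$|\xi_k-\zeta_k|\le q\big(|\xi_{k-1}-\zeta_{k-1}|+|\zeta_k-\zeta_{k-1}|\big)\qquad(k\ge1).$$
As $\beta_k$ is monotone, $\sum|\zeta_k-\zeta_{k-1}|\le C$, and so $\sum|\xi_k-\zeta_k|\le C$. With $U_n=\sum_{k<n}\eta_k$, (16) yields
$$\log|x_n|\ge c\phi^2U_n-C\phi^4n-C.$$
Choose $\phi_n^2=cU_n/(2Cn)$, which tends to $0$. Then $\log|x_n|\ge c^2U_n^2/(4Cn)-C$ for large $n$, and this is unbounded.

Let $T$ rotate mutually orthogonal planes by the angles $\phi_n$ and fix their orthogonal complement. The linear maps $x_0\mapsto x_n$ have unbounded norms. The uniform boundedness principle provides the required $x_0$. □

## 5 Conclusions

Conditions (A1)–(A4) determine exactly when the directed KM iteration converges weakly to a fixed point, with vanishing rescaled steps, for all demiclosed quasi-non-expansive operators. Monotonicity of the directed factors, a positive lower bound on the coefficients, and a strict margin are all unnecessary.

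The necessity of (A3) and (A4) is proved for the class $\mathcal Q$, and that of (A3) concerns the decay of the steps. We do not claim that they are necessary for non-expansive operators alone. For that smaller class, Theorem 4.2 and Corollary 4.1 are exact under their hypotheses. With constant $\alpha\in(0,1)$ and $\delta_k=\delta^*+c(k+1)^{-q}\le1$, where $c,q>0$, Corollary 4.2 gives convergence for $q>\frac12$ and a divergent non-expansive example for $q<\frac12$. The case $q=\frac12$ for non-expansive operators is not settled here.
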